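# Subgradient consistency of approximate probability functions: a short proof through difference quotients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of van Ackooij, Morales-Poblete, Pérez-Aros and Villacís describes the limits of subgradients of probability functions when the underlying random inequality is approximated. Its setting includes a continuous density, constraints convex in the random argument, a Slater point at the origin, a uniform growth condition, and subgradient consistent approximations of a lower regular constraint. We give a short proof of this theorem that does not compute the subdifferentials of the approximate probability functions. An elementary convexity estimate bounds the difference quotients along all rays, a sign test controls their limits, and the scalar Fatou lemma finishes the argument. In the same setting, the proof shows that the integral formula assumed in the second half of the original theorem holds automatically. It also allows pointwise convergence in place of monotone convergence.

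**Keywords:** Probability functions, Chance constraints, Gradient consistency, Spherical radial decomposition

**MSC Classification:** 90C15, 49J52, 49J53

## 1 Introduction

A chance constraint asks a decision $x\in\mathbb R^n$ to satisfy a random inequality $g(x,\xi)\le 0$ with a prescribed probability. When $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is hard to evaluate, it can be replaced by simpler models $g_k$. This leads to the probability functions
$$\varphi(x):=\mathbb P\big(g(x,\xi)\le0\big),\qquad \varphi_k(x):=\mathbb P\big(g_k(x,\xi)\le0\big).\tag{1}$$
A first-order method then sees subgradients of $\varphi_k$, and one needs to know what their limits say about $\varphi$. This question is answered by the main theorem of van Ackooij, Morales-Poblete, Pérez-Aros and Villacís [1, Theorem 12].

For constraints convex in the random argument, gradient formulas and upper estimates of subdifferentials have been obtained by integrating along rays [2–4]. Geiersbach and Henrion [5, Lemma 2.3 and Theorem 2.4] obtained an exact formula from the Clarke regularity of the negative radial probability function. They assume a Gaussian vector, a jointly convex constraint and a bounded set of feasible realizations; see also [6, 7] for formulas in optimal control. Consistency of approximate gradients is a familiar requirement in smoothing methods [8]. It was studied for expectations in [9], and for probability functions regularized by Moreau envelopes in [10].

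The only proof of [1, Theorem 12] known to us is the original one. It first derives a formula for the subdifferential of each $\varphi_k$, relying on [4]. It then passes to the limit with a set-valued Fatou lemma, and obtains a reverse inclusion from a variational principle.

Here we work with scalar difference quotients instead. Under assumptions (A1)–(A3) below, which follow from those of [1, Theorem 12], one closed chain of inequalities identifies three sets: the convex hull of the limits of subgradients of $\varphi_k$, the Clarke subdifferential of $\varphi$, and a spherical integral. Equality of the last two is an additional hypothesis in [1]. The combination of support functions with Fatou's lemma is borrowed from Clarke's treatment of integral functionals [11, Theorem 2.7.2]. The convexity inequality behind our main estimate is the one used in Robinson's error bound [12].

Section 2 fixes the assumptions and states the textbook facts that we use. Section 3 contains the proof, and recovers the theorem of [1] as Corollary 5. Section 4 compares the two arguments.

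## 2 Notation, background, standing assumptions

### 2.1 Tools from variational analysis

The support function of a set $C$ is $\sigma_C(d):=\sup_{c\in C}\langle c,d\rangle$. It is unchanged when $C$ is replaced by $\operatorname{co}C$, and it determines $C$ when $C$ is compact and convex.

Let $f$ be Lipschitz with constant $\ell$ on an open subset of a Euclidean space. The *regular* subdifferential $\hat\partial f(w)$ is the convex set of all $w^*$ with
$$f(w+d)\ge f(w)+\langle w^*,d\rangle+o(\|d\|).\tag{2}$$
The *basic* subdifferential $\partial f(w)$ consists of the limits of regular subgradients at points tending to $w$. The *Clarke* subdifferential is $\overline\partial f(w):=\operatorname{co}\partial f(w)$. We call $f$ *lower regular* at $w$ if $\partial f(w)=\hat\partial f(w)$.

We write $\mu$ for the uniform probability measure on the unit sphere $\mathbb S^{m-1}$. The following standard facts will be used.

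**(F1)** The map $\partial f$ has closed graph and nonempty compact values, bounded in norm by $\ell$. Moreover (see [13, Chapters 8 and 9] and [11, Proposition 2.1.2]),
$$\sigma_{\partial f(w)}(d)=f^\circ(w;d):=\limsup_{w'\to w,\ t\downarrow0}\frac{f(w'+td)-f(w')}{t}.$$

**(F2)** If the segment $[w,w+d]$ lies in the domain of $f$, then $f(w+d)-f(w)\le\sigma_{\partial f(w')}(d)$ for some $w'$ on it. This follows from Lebourg's mean value theorem [11, Theorem 2.3.7].

**(F3)** A pointwise bounded family of convex functions $\mathbb R^m\to\mathbb R$ has a common Lipschitz constant on each bounded set [14, Theorem 10.6].

**(F4)** Let $S:\mathbb S^{m-1}\rightrightarrows\mathbb R^n$ be measurable, with nonempty compact convex values contained in a fixed ball. Then the set $\int S\,d\mu$ of integrals of measurable selections of $S$ is compact and convex, with support function $h\mapsto\int\sigma_{S(v)}(h)\,d\mu(v)$ [15, Section 8.6].

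**Definition 1.** *The outer limit $\limsup_{w\to\bar w,\,k\to\infty}\partial f_k(w)$ is the set of limits of sequences $w_j^*\in\partial f_{k_j}(w_j)$ with $k_j\to\infty$ and $w_j\to\bar w$. The sequence $(f_k)$ is subgradient consistent with $f$ at $\bar w$ if the convex hull of this set equals $\overline\partial f(\bar w)$.*

Subsequences of indices are thus allowed, as they are in the proofs of [1, Proposition 2 and Theorem 12]. The next lemma is a routine version of (F1) for sequences; see [16, 17] for related results.

**Lemma 1.** *Let the functions $f_k$ have a common Lipschitz constant on a neighbourhood of $\bar w$, and converge pointwise to $f$ there. Then $A:=\limsup_{w\to\bar w,\,k\to\infty}\partial f_k(w)$ is nonempty and compact, and for every $d$,*
$$\sigma_A(d)=\limsup_{k\to\infty,\ w\to\bar w,\ t\downarrow0}\frac{f_k(w+td)-f_k(w)}{t}\ \ge\ f^\circ(\bar w;d).\tag{3}$$

*Proof.* Outer limits are closed, and the subgradients involved are uniformly bounded. Extracting convergent subsequences therefore shows that $A$ is nonempty and compact, and that
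$$\sigma_A(d)=\limsup_{k\to\infty,\ w\to\bar w}\sigma_{\partial f_k(w)}(d).$$
By (F2), the upper limit in (3) is at most this number.

Conversely, let $c$ exceed the upper limit in (3). The quotients are then at most $c$ for all large $k$, all $w$ in a fixed open neighbourhood of $\bar w$, and all $t$ in a fixed interval $(0,t_0)$. By (F1), $\sigma_{\partial f_k(w)}(d)\le c$ for these $k$ and $w$, so $\sigma_A(d)\le c$. Letting $k\to\infty$ with $w$ and $t$ fixed also gives $f^\circ(\bar w;d)\le c$. □

### 2.2 The probability functions and their radial form

Throughout, $\xi$ has a continuous density $f_\xi$ on $\mathbb R^m$, and $L$ is a nonsingular $m\times m$ matrix. With the notation of [4], polar coordinates give, for every Borel set $B$,
$$\mathbb P(\xi\in B)=\int_{\mathbb S^{m-1}}\int_{\{r\ge0\,:\,rLv\in B\}}\theta(r,v)\,dr\,d\mu(v),\qquad \theta(r,v):=\frac{2\pi^{m/2}|\det L|}{\Gamma(m/2)}\,r^{m-1}f_\xi(rLv).\tag{4}$$

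We fix $\bar x\in\mathbb R^n$ and make the following assumptions on $g_k,g:\mathbb R^n\times\mathbb R^m\to\mathbb R$.

**(A1)** Each $g_k(x,\cdot)$ is convex, $g_k\to g$ pointwise, and $g(\bar x,0)<0$.

**(A2)** There are an open ball $U$ centred at $\bar x$ and a continuous $\eta:\mathbb R^m\to[0,\infty)$ such that
$$\lim_{\|z\|\to\infty}\|z\|^mf_\xi(z)\eta(z)=0,\tag{5}$$
$$|g_k(x,z)-g_k(y,z)|\le\eta(z)\|x-y\|\quad\text{for all }x,y\in U,\ z\in\mathbb R^m,\ k\in\mathbb N.\tag{6}$$

**(A3)** At every point $(\bar x,z)$ with $g(\bar x,z)=0$, the function $g$ is lower regular and $(g_k)$ is subgradient consistent with $g$.

We put $g_\infty:=g$ and $\varphi_\infty:=\varphi$, and write $k\le\infty$ when this index is included. Convexity and (6) pass to $g_\infty$. By (A1) and (6), after shrinking $U$ and discarding finitely many indices, there is $\delta>0$ with
$$g_k(x,0)\le-\delta\quad\text{for all }x\in U,\ k\le\infty.\tag{7}$$

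The family $\{g_k(x,\cdot):x\in U,\ k\le\infty\}$ is pointwise bounded. By (F3) and (6), the functions $g_k$, $k\le\infty$, thus have a common Lipschitz constant near each point $w\in U\times\mathbb R^m$. In particular, Lemma 1 applies to them, and $g_k(w')\to g(w)$ as $k\to\infty$ and $w'\to w$.

## 3 Generalized differentiation through difference quotients

### 3.1 Radial functions and a growth estimate

For $x\in U$, $v\in\mathbb S^{m-1}$ and $k\le\infty$, define the radial function
$$\rho_k(x,v):=\sup\{r\ge0:g_k(x,rLv)\le0\}\in(0,\infty],\qquad\rho:=\rho_\infty.$$
We use the convention $1/\infty=0$. Part b) of the following lemma is known in closely related forms; see [3, Lemma 1] and [1, Theorem 5 and Proposition 11].

**Lemma 2.** *Assume (A1) and (A2), and let $x\in U$ and $v\in\mathbb S^{m-1}$.*

*a) For $k\le\infty$, $a:=\rho_k(x,v)$ and $r\in[0,\infty)$,*
$$g_k(x,rLv)\le\delta\Big(\frac ra-1\Big)\ \text{ if }r\le a,\qquad g_k(x,rLv)\ge\delta\Big(\frac ra-1\Big)\ \text{ if }r\ge a.\tag{8}$$
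*In particular, $g_k(x,rLv)$ has the sign of $r-\rho_k(x,v)$.*

*b) The function $\rho:U\times\mathbb S^{m-1}\to(0,\infty]$ is continuous, and $\rho_k(x',v)\to\rho(x,v)$ as $k\to\infty$ and $x'\to x$. Moreover, $\varphi_k(x)\to\varphi(x)$.*

*Proof.* a) If $a<\infty$, the convex function $r\mapsto g_k(x,rLv)-\delta(r/a-1)$ is nonpositive at $0$ by (7), and vanishes at $a$. It is therefore nonpositive on $[0,a]$ and nonnegative beyond $a$. If $a=\infty$, then $r\mapsto g_k(x,rLv)$ is convex and bounded above on $[0,\infty)$. Hence it is nonincreasing, and at most $-\delta$.

b) By a), a strict inequality between $r$ and $\rho(x,v)$ is equivalent to the same strict inequality between $g(x,rLv)$ and $0$. The latter persists when $(x,v)$ is slightly perturbed, and also when $g$ is then replaced by $g_k$ with $k$ large. This proves the first two assertions. By (4),
$$\varphi_k(x)=\int_{\mathbb S^{m-1}}\int_0^{\rho_k(x,v)}\theta(r,v)\,dr\,d\mu(v).$$
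The last assertion follows by dominated convergence, since the majorant $v\mapsto\int_0^\infty\theta(r,v)\,dr$ has integral one. □

The growth condition enters through the function
$$\kappa(a):=\frac1\delta\sup\big\{r\,\theta(r,v)\,\eta(rLv):r\ge a,\ v\in\mathbb S^{m-1}\big\},\qquad\kappa(\infty):=0.$$
For $z=rLv$ we have $r\le\|L^{-1}\|\|z\|$, so the expression in braces is at most a constant multiple of $\|z\|^mf_\xi(z)\eta(z)$. By continuity and (5), $\kappa\le\kappa(0)<\infty$, and $\kappa(a)\to0$ as $a\to\infty$.

The next estimate treats finite and infinite radii together. Infinitesimal counterparts, for finite radii, appear in [3, Theorem 2] and in the proof of [1, Theorem 12].

**Lemma 3.** *Assume (A1) and (A2). Let $x,y\in U$, $v\in\mathbb S^{m-1}$ and $k\le\infty$ be such that $a:=\rho_k(y,v)<b:=\rho_k(x,v)\le\infty$. Then*
$$\int_a^b\theta(r,v)\,dr\le\kappa(a)\|x-y\|.$$

*Proof.* For $a<r<b$, inequalities (8) and (6) give
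$$\delta r\Big(\frac1a-\frac1b\Big)\le g_k(y,rLv)-g_k(x,rLv)\le\eta(rLv)\|x-y\|.$$
Multiplying by $\theta(r,v)/(\delta r)$, we obtain
$$\Big(\frac1a-\frac1b\Big)\theta(r,v)\le\frac{\kappa(a)\|x-y\|}{r^2}.$$
Now integrate over $(a,b)$ and cancel the factor $\int_a^br^{-2}dr=1/a-1/b>0$. □

From now on, integrals in $r$ are oriented, and vanish when their endpoints coincide, even at $\infty$. For $x,y\in U$ and $k\le\infty$,
$$\varphi_k(x)-\varphi_k(y)=\int_{\mathbb S^{m-1}}\int_{\rho_k(y,v)}^{\rho_k(x,v)}\theta(r,v)\,dr\,d\mu(v).\tag{9}$$
By Lemma 3, all the $\varphi_k$ are Lipschitz on $U$ with constant $\kappa(0)$. In view of Lemma 2 b), Lemma 1 applies to them as well.

### 3.2 Consistency of the subgradients

Let $F:=\{v\in\mathbb S^{m-1}:\rho(\bar x,v)<\infty\}$ be the set of finite directions. By Lemma 2 it is open, and it consists of those $v$ for which $g(\bar x,rLv)=0$ for some $r>0$. For $v\in F$, put $r_v:=\rho(\bar x,v)$, $w_v:=(\bar x,r_vLv)$ and
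$$S(v):=\left\{\frac{\theta(r_v,v)\,x^*}{\langle z^*,Lv\rangle}:(x^*,z^*)\in\partial g(w_v)\right\}.$$
For $v\notin F$, put $S(v):=\{0\}$.

**Theorem 4.** *Let $\xi$ have a continuous density, and assume (A1)–(A3). Then $\varphi$ is Lipschitz near $\bar x$, the sets $S(v)$ are well defined, and*
$$\operatorname{co}\Big(\limsup_{x\to\bar x,\ k\to\infty}\partial\varphi_k(x)\Big)=\overline\partial\varphi(\bar x)=-\int_FS(v)\,d\mu(v).\tag{10}$$

*Proof.* Lipschitz continuity was shown above. The rest of the argument consists of three claims.

**Claim 1:** *The map $S$ is well defined and satisfies the hypotheses of (F4).*

Let $v\in F$ and $(x^*,z^*)\in\partial g(w_v)=\hat\partial g(w_v)$. Apply (2) along the directions $(x^*,0)$ and $(0,-Lv)$. By (6) and (8), respectively,
$$\|x^*\|\le\eta(r_vLv),\qquad\langle z^*,Lv\rangle\ge\delta/r_v>0.\tag{11}$$
Thus $S(v)$ is well defined and bounded in norm by $\kappa(0)$. It is the image of the nonempty compact convex set $\partial g(w_v)$ under a linear-fractional map with positive denominator. Such a map is continuous and sends segments onto segments, so $S(v)$ is nonempty, compact and convex. Finally, by (F1) and the continuity of $\rho$ and $\theta$, the restriction of $S$ to the open set $F$ has closed graph in $F\times\mathbb R^n$. Hence $S$ is measurable.

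Now fix $h\in\mathbb R^n$. For $k\le\infty$, $x$ near $\bar x$ and small $t>0$, define
$$q_k(x,t,v):=\frac1t\int_{\rho_k(x+th,v)}^{\rho_k(x,v)}\theta(r,v)\,dr.$$

**Claim 2:** *For every $v\in\mathbb S^{m-1}$,*
$$\limsup_{k\to\infty,\ x\to\bar x,\ t\downarrow0}q_k(x,t,v)\ \le\ \sigma_{S(v)}(h)\ \le\ \liminf_{t\downarrow0}q_\infty(\bar x,t,v).\tag{12}$$

If $v\notin F$, both endpoints of the integrals tend to $\infty$ by Lemma 2 b). Lemma 3 then shows that all three terms of (12) are zero.

Let $v\in F$, and set
$$\bar\lambda:=\max_{(x^*,z^*)\in\partial g(w_v)}\frac{\langle x^*,h\rangle}{\langle z^*,Lv\rangle},\qquad d_\lambda:=(h,-\lambda Lv)\quad(\lambda\in\mathbb R).$$
Then $\sigma_{S(v)}(h)=\bar\lambda\,\theta(r_v,v)$. Since the denominators are positive and $\partial g(w_v)$ is compact, $\sigma_{\partial g(w_v)}(d_\lambda)$ has the sign of $\bar\lambda-\lambda$.

Take $\lambda>\bar\lambda$, and let $k\to\infty$, $x\to\bar x$ and $t\downarrow0$. By Lemma 2, $a:=\rho_k(x,v)$ tends to $r_v\in(0,\infty)$. So the points $w:=(x,aLv)$ are eventually defined, satisfy $g_k(w)=0$, and tend to $w_v$. Lemma 1 and the consistency of $(g_k)$ give
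$$\limsup\frac{g_k(w+td_\lambda)}{t}\le\sigma_{\partial g(w_v)}(d_\lambda)<0.$$
Eventually, then, $a-\lambda t>0$ and $g_k(x+th,(a-\lambda t)Lv)<0$. By Lemma 2 a), this means $\rho_k(x+th,v)>a-\lambda t$. As $\theta$ is nonnegative and continuous,
$$q_k(x,t,v)\le\frac1t\int_{a-\lambda t}^{a}\theta(r,v)\,dr\longrightarrow\lambda\,\theta(r_v,v).$$
Letting $\lambda\downarrow\bar\lambda$ proves the first inequality.

Take instead $\lambda<\bar\lambda$. Some element of $\partial g(w_v)=\hat\partial g(w_v)$ has a positive inner product with $d_\lambda$, so (2) gives $g(w_v+td_\lambda)>0$ for small $t>0$. This means $\rho(\bar x+th,v)<r_v-\lambda t$, and therefore
$$q_\infty(\bar x,t,v)\ge\frac1t\int_{r_v-\lambda t}^{r_v}\theta(r,v)\,dr\longrightarrow\lambda\,\theta(r_v,v).$$
Letting $\lambda\uparrow\bar\lambda$ proves the second inequality.

**Claim 3:** *The three sets in (10) coincide.*

Let $A:=\limsup_{x\to\bar x,\,k\to\infty}\partial\varphi_k(x)$. Lemma 3 gives $|q_k|\le\kappa(0)\|h\|$, so Fatou's lemma applies to both upper and lower limits, along any sequence of parameters. Using Lemma 1 in the first and last steps, and (9), (12) and Fatou's lemma in the second and third, we obtain
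$$\begin{aligned}
\sigma_A(-h)&=\limsup_{k\to\infty,\ x\to\bar x,\ t\downarrow0}\frac{\varphi_k(x)-\varphi_k(x+th)}{t}\\
&\le\int_{\mathbb S^{m-1}}\sigma_{S(v)}(h)\,d\mu(v)\\
&\le\liminf_{t\downarrow0}\frac{\varphi(\bar x)-\varphi(\bar x+th)}{t}\ \le\ \varphi^\circ(\bar x;-h)\ \le\ \sigma_A(-h).
\end{aligned}\tag{13}$$
Equality holds throughout. By (F1) and (F4), the compact convex sets $\operatorname{co}A$, $\overline\partial\varphi(\bar x)$ and $-\int_FS\,d\mu$ have the same support function at $-h$. Since $h$ was arbitrary, they are equal. □

The theorem of [1] is a special case.

**Corollary 5** ([1, Theorem 12]). *Let $\xi$ have a continuous density. Let $g_k=\max_{i\in T_k}g_{k,i}$, where each $T_k$ is finite and each $g_{k,i}$ is continuously differentiable and convex in its second argument. Assume that:*

- *for some $\epsilon>0$ and some continuous $\eta\ge0$ satisfying (5), one has $\|\nabla_xg_{k,i}(x,z)\|\le\eta(z)$ whenever $\|x-\bar x\|\le\epsilon$, $z\in\mathbb R^m$, $k\in\mathbb N$ and $i\in T_k$;*
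- *$g_k$ converges monotonically to a locally Lipschitz, lower regular function $g$;*
- *$(g_k)$ is subgradient consistent with $g$ at every point;*
- *$g(\bar x,0)<0$.*

*Then*
$$\limsup_{x\to\bar x,\ k\to\infty}\partial\varphi_k(x)\subseteq-\int_F\left\{\frac{\theta(\rho(\bar x,v),v)\,x^*}{\langle z^*,Lv\rangle}:(x^*,z^*)\in\partial g\big(\bar x,\rho(\bar x,v)Lv\big)\right\}d\mu(v).\tag{14}$$
*Moreover, the right-hand side equals $\overline\partial\varphi(\bar x)$, and $(\varphi_k)$ is subgradient consistent with $\varphi$ at $\bar x$.*

*Proof.* The mean value inequality gives (6) for each $g_{k,i}$. Both (6) and convexity are preserved by finite maxima. Hence (A1)–(A3) hold, and every assertion follows from (10). □

**Remark 1.** In [1], consistency of $(\varphi_k)$ is obtained under the further hypothesis that the right-hand side of (14) equals $\overline\partial\varphi(\bar x)$; see Definition 5 there. Corollary 5 shows that this hypothesis follows from the others. Also, formula (28) of [1] prints $\rho_k$ inside $\partial g$. As its proof shows, $\rho$ is intended.

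## 4 On the relation with the original proof

Both proofs use polar coordinates, convergence of the radial functions, the lower bound on $\langle z^*,Lv\rangle$ in (11) (compare [3, Lemma 3]), and basic properties of set-valued integrals. They differ in the following steps.

| Step | In [1] | Here |
|---|---|---|
| Lipschitz continuity of $\varphi_k$ | Imported from [4, Corollary 3.2 and Proposition 3.4] | Lemma 3, which also handles domination and infinite directions |
| Formula for the subdifferential of $\varphi_k$ | Theorem 7 there, based on the differentiation theory of [4] | Not needed |
| Passage to the limit | Fatou's lemma for multifunctions [18] | The scalar Fatou lemma |
| Recovery of the subgradients of $\varphi$ | Proposition 10 there, based on the variational argument of [19, Lemma 2.1] | Pointwise convergence of difference quotients in Lemma 1 |
| Exact formula for $\overline\partial\varphi(\bar x)$ | Assumed | Part of the chain (13) |

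Beyond elementary convexity and measure theory, the proof above depends only on (F1)–(F4). It uses no earlier result about probability functions.

## References

Numbered statements in [3] and [5] refer to the arXiv versions.

[1] van Ackooij, W., Morales-Poblete, D., Pérez-Aros, P., Villacís, D.: Approximating inequality systems within probability functions: studying implications for problems and consistency of first-order information. Preprint, Optimization Online (2025)

[2] van Ackooij, W., Henrion, R.: Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions. SIAM J. Optim. **24**(4), 1864–1889 (2014)

[3] Hantoute, A., Henrion, R., Pérez-Aros, P.: Subdifferential characterization of probability functions under Gaussian distribution. Math. Program. **174**, 167–194 (2019). arXiv:1705.10160

[4] van Ackooij, W., Pérez-Aros, P.: Generalized differentiation of probability functions: parameter dependent sets given by intersections of convex sets and complements of convex sets. Appl. Math. Optim. **85**(2), 1–39 (2022)

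[5] Geiersbach, C., Henrion, R.: Optimality conditions in control problems with random state constraints in probabilistic or almost-sure form. arXiv:2306.03965

[6] Geiersbach, C., Henrion, R., Pérez-Aros, P.: Numerical solution of an optimal control problem with probabilistic and almost sure state constraints. arXiv:2311.15115

[7] Subdifferential formulas and optimality conditions for probust and robust PDE-constrained optimization. Preprint, arXiv:2612.09695 (2026)

[8] Chen, X.: Smoothing methods for nonsmooth, nonconvex minimization. Math. Program. **134**(1), 71–99 (2012)

[9] Burke, J.V., Chen, X., Sun, H.: The subdifferential of measurable composite max integrands and smoothing approximation. Math. Program. **181**(2), 229–264 (2020)

[10] van Ackooij, W., Pérez-Aros, P., Soto, C., Vilches, E.: Inner Moreau envelope of nonsmooth conic chance constrained optimization problems. arXiv:2301.09803

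[11] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

[12] Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273 (1975)

[13] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (2009)

[14] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[15] Aubin, J.-P., Frankowska, H.: Set-Valued Analysis. Birkhäuser, Boston (1990)

[16] Zolezzi, T.: Continuity of generalized gradients and multipliers under perturbations. Math. Oper. Res. **10**(4), 664–673 (1985)

[17] Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**(1), 149–167 (1995)

[18] Balder, E.J., Sambucini, A.R.: Fatou's lemma for multifunctions with unbounded values in a dual space. J. Convex Anal. **12**(2), 383–395 (2005)

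[19] van Ackooij, W., Pérez-Aros, P.: Generalized differentiation of probability functions acting on an infinite system of constraints. SIAM J. Optim. **29**(3), 2179–2210 (2019)
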